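# Which Right-Hand Sides Lead from Innermost to Full Almost-Sure Termination?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-overlapping linear probabilistic term rewrite systems, innermost almost-sure termination (AST) implies full AST. Kassing, Frohn, and Giesl, who proved this, also stated that left-linearity can be dropped if equal innermost redexes may be rewritten simultaneously. We refute that statement with three rules. We then prove that it does hold for finite overlay systems whose right-hand sides are *sealed*, a syntactic condition. If such a system is left-linear, ordinary innermost AST suffices. Conversely, every right-hand side that is not sealed occurs in a counterexample whose other right-hand sides are all ground. Finally, full AST is undecidable for non-overlapping systems that are ground except for one non-left-linear rule.

## 1 Introduction

Termination provers are strongest for innermost rewriting, so it is useful to know when innermost termination implies termination under every strategy. For ordinary term rewrite systems (TRSs), it is enough that the rules do not overlap [8]. For right-linear overlay TRSs, innermost rewriting also has the same runtime complexity as full rewriting [7], and it finds all normal forms if the system terminates [13].

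Kassing, Frohn, and Giesl [9] began the corresponding study for probabilistic TRSs (PTRSs) [1,3]. They proved that innermost and full almost-sure termination coincide for non-overlapping linear PTRSs, and that neither left- nor right-linearity can simply be omitted. To handle non-left-linear rules, they introduced *simultaneous rewriting*, which contracts several copies of a redex with one common random outcome. The journal version [11] treats expected complexity, and shows that for complexity one cannot replace non-overlapping systems by overlay systems. The dependency pair framework of [10] analyzes overlapping systems directly, without passing to innermost rewriting.

We ask which right-hand sides can be allowed once the left-hand sides are not orthogonal. All our results concern finite PTRSs.

- The two criteria of [9] that use simultaneous rewriting are false. They remain false if innermost evaluation may correlate its coins arbitrarily and bias them within fixed positive bounds.¹
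- Simultaneous rewriting is sound for overlay systems with *sealed* right-hand sides. For left-linear systems of this kind, innermost and full AST coincide, and so do the expected derivation heights. No confluence assumption is needed.
- Each right-hand side that is not sealed yields both a non-overlapping and a left-linear overlay counterexample, with all other right-hand sides ground. Thus our criterion is optimal among those that test right-hand sides individually and accept the ground ones.
- Full AST is decidable for non-overlapping ground PTRSs with rational probabilities, but allowing the single rule $\mathsf e(x,x)\to\mathsf 1$ makes it undecidable.

Sect. 2 fixes notation. Sect. 3 gives the counterexample and the new criterion, and Sect. 4 establishes the limits. Proofs that are only sketched there are given in full in App. A.

¹ We refer to the statements in [9]. A footnote in its arXiv version says that its Sect. 5 contains mistakes which are fixed in [11], without naming them. We have not compared these statements with Sect. 5 of [11]. We also do not claim that their implementation in AProVE gives wrong answers.

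## 2 Preliminaries

We use the standard notions of term rewriting [2]. A *multi-distribution* $\mu=\{p_1:r_1,\dots,p_k:r_k\}$ is a finite multiset of terms with positive probabilities that sum to 1. It is *ground* or *linear* if all $r_j$ are, and *trivial* if all $r_j$ are equal. A *PTRS* $\mathcal S$ is a finite set of rules $\ell\to\mu$, where $\ell$ is not a variable and contains all variables of $\mu$. We abbreviate $\ell\to\{1:r\}$ by $\ell\to r$.

A *full* step has the form $C[\ell\sigma]\to\{p_j:C[r_j\sigma]\}_j$. It is *innermost* if all proper subterms of $\ell\sigma$ are normal forms. An *innermost simultaneous* step, or *sim step*, selects one or more occurrences of the same innermost redex $\ell\sigma$. With probability $p_j$, it replaces all of them by $r_j\sigma$ [9].

A PTRS is an *overlay system* if its left-hand sides overlap at most at the root. In that case, $\ell\theta$ is an innermost redex whenever $\theta$ maps the variables of $\ell$ to normal forms. A PTRS is *orthogonal* if it is non-overlapping and left-linear.

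A *rewrite sequence tree* (RST) is a possibly infinite tree of terms in which the children of each inner node are the outcomes of one step. Leaves need not be normal forms. Let $T\in\mathbb N\cup\{\infty\}$ be the length of the random path from the root. The *expected derivation height* $\mathrm{edh}(t)$ is the supremum of $\mathbb E[T]$ over all RSTs with root $t$. The PTRS is

- *AST* if $T<\infty$ almost surely in every RST,
- *positively AST (PAST)* if $\mathbb E[T]<\infty$ in every RST,
- *strongly AST (SAST)* if $\mathrm{edh}(t)<\infty$ for every term $t$.

SAST implies PAST, which implies AST. The prefixes and subscripts f, i, and sim indicate which steps are allowed.

We repeatedly use the following fact [1,3]. If a function $\Phi\geq0$ on terms decreases by at least 1 in expectation in every step, then $\mathbb E[T]\le\Phi(t)$ for the start term $t$.

Our starting points are two statements from [9].

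**Theorem 1 (From iAST to fAST, [9, Sect. 4.1]).** *An orthogonal right-linear PTRS is fAST iff it is iAST.*

**Claim 2 ([9, Sect. 5.1 and 5.2]).** *For non-overlapping right-linear PTRSs, simAST implies fAST and simPAST implies fPAST. On basic start terms, the same holds for non-overlapping spare PTRSs.*

A term is *basic* if its only defined symbol is at the root. About spareness, we only need that it follows from right-linearity.

## 3 From simAST to fAST

### 3.1 Right-Linearity Does Not Suffice

A sim step can keep two redexes equal only if both are present at the same time. The next system creates the second redex after innermost rewriting has evaluated the first.

**Counterexample 3 (Claim 2 Fails).** Let $\mathcal S_1$ consist of the rules
$$\mathsf f(x)\to\mathsf g(x,\mathsf a),\qquad \mathsf g(x,x)\to\mathsf f(\mathsf a),\qquad \mathsf a\to\{\tfrac12:\mathsf b,\ \tfrac12:\mathsf c\}.$$
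It is non-overlapping and right-linear. The basic term $\mathsf g(\mathsf b,\mathsf b)$ starts the evaluation
$$\mathsf g(\mathsf b,\mathsf b)\to\mathsf f(\mathsf a)\to\mathsf g(\mathsf a,\mathsf a)\to\mathsf f(\mathsf a)\to\cdots,$$
which terminates with probability 0. However, Thm. 4 below gives $\mathrm{edh}_{\rm sim}(t)\le8|t|$, where $|t|$ is the size of $t$. So all parts of Claim 2 fail.

The proof in [9] moves the $\mathsf a$-step in front of $\mathsf f(\mathsf a)\to\mathsf g(\mathsf a,\mathsf a)$ and then repeats the remaining steps. This yields $\mathsf g(\mathsf b,\mathsf a)$ and $\mathsf g(\mathsf c,\mathsf a)$, where the $\mathsf g$-step cannot be repeated.

Giving innermost evaluation more control over its coins does not help. For $0<\varepsilon\le\frac12$, an *$\varepsilon$-evaluation* of $\mathcal S_1$ proceeds in rounds. Each round selects a non-empty set of innermost redex occurrences and contracts all of them. Given the past and the selection, each selected $\mathsf a$ must take each of the values $\mathsf b$ and $\mathsf c$ with probability at least $\varepsilon$. The joint distribution is otherwise arbitrary. Sim steps are a special case with $\varepsilon=\frac12$.

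**Theorem 4 (Correlation and Bias Do Not Suffice).** *Every $\varepsilon$-evaluation of a term $t$ in $\mathcal S_1$ takes at most $4|t|/\varepsilon$ rounds in expectation.*

*Proof.* Let $M=4/\varepsilon$. We assign weights to terms as follows:

- $\mathsf a$ has weight 1, and $\mathsf f(u)$ has weight $M-2$.
- $\mathsf g(u,\mathsf a)$ has weight $M-4$ if $u$ is a normal form.
- Every other reducible term with root $\mathsf g$ has weight $M$.
- All remaining terms have weight 0.

Let $\Phi(t)\le M|t|$ be the total weight of all subterm occurrences of $t$. It vanishes on normal forms.

An innermost $\mathsf f$-step turns a subterm with $\Phi=M-2$ into one with $\Phi=M-3$. An innermost $\mathsf g$-step turns $M$ into $M-1$. If $u$ is a normal form, then $\Phi(\mathsf g(u,\mathsf a))=M-3$, and contracting this $\mathsf a$ gives a normal form with probability at least $\varepsilon$. So the expected new value is at most $(1-\varepsilon)M=M-4$. Every other $\mathsf a$-step removes weight 1.

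Apart from the case $\mathsf g(u,\mathsf a)$ just treated, no weight above a contracted redex can increase. By linearity of expectation, each round decreases $\Phi$ by at least 1 in expectation. ∎

### 3.2 Sealed Right-Hand Sides

In $\mathsf g(x,\mathsf a)$, a coin can be tossed while the instance of $x$ is still unevaluated. Innermost rewriting cannot imitate this order. To exclude it, we mark the symbols whose evaluation may toss a coin.

**Definition 5 (Random Symbols).** A set $\Sigma_R$ of function symbols is *admissible* for $\mathcal S$ if, for every rule $\ell\to\mu$ with $\mathrm{root}(\ell)\notin\Sigma_R$, the multi-distribution $\mu$ is trivial and contains no symbol from $\Sigma_R$. The symbols in $\Sigma_R$ are called *random*.

The least admissible set can be computed by reachability in the call graph. From now on, we fix some admissible set.

**Definition 6 (Sealed).** A multi-distribution $\mu$ is *sealed for* a set $X$ of variables if

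1. no variable from $X$ occurs in $\mu$, or
2. $\mu$ is trivial with term $r$, each variable from $X$ occurs at most once in $r$, and no random symbol of $r$ is at a position parallel to an occurrence of a variable from $X$.

It is *sealed* if it is sealed for the set of all variables. A step with rule $\ell\to\mu$ and substitution $\sigma$ is *sealed* if $\mu$ is sealed for $\{x\mid\sigma(x)\text{ is reducible}\}$.

In particular, ground right-hand sides are sealed, and a rule with a sealed right-hand side only gives rise to sealed steps.

**Example 7.** Consider the rules
$$\begin{aligned}\mathsf{gen}&\to\{\tfrac12:\mathsf{dbl}(\mathsf{gen}),\ \tfrac12:\mathsf s(\mathsf 0)\},&\mathsf{dbl}(\mathsf s(x))&\to\mathsf s(\mathsf s(\mathsf{dbl}(x))),\\ \mathsf{gen}&\to\{\tfrac13:\mathsf s(\mathsf{gen}),\ \tfrac23:\mathsf 0\},&\mathsf{dbl}(\mathsf 0)&\to\mathsf 0.\end{aligned}$$
They overlap, so Thm. 1 does not apply. But they form a left-linear overlay system, and all right-hand sides are sealed if $\Sigma_R=\{\mathsf{gen}\}$.

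**Theorem 8 (From simAST to fAST).** *Let $\mathcal S$ be an overlay PTRS, and let $t$ be a term such that all steps in full RSTs with root $t$ are sealed.*

*(a) If all sim RSTs with root $t$ terminate almost surely, then so do all full RSTs with root $t$.*

*(b) We have $\mathrm{edh}_{\rm f}(t)\le\mathrm{edh}_{\rm sim}(t)$.*

*If $\mathcal S$ is left-linear, both statements hold with innermost steps in place of sim steps.*

*Proof Sketch.* We show that a sealed step cannot improve on the best innermost strategy. If the step erases all reducible arguments, we normalize them first and obtain the same outcomes. Otherwise the step is trivial, and we postpone it. While it is postponed, steps inside its arguments are applied to all their copies in the left-hand side. The only other innermost redexes it could make available involve no randomness, so they can be postponed with it. ∎

For basic $t$, this replaces the second part of Claim 2 in the case of AST, and it also covers SAST. For arbitrary start terms, we obtain a syntactic criterion.

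**Corollary 9 (Criterion for Overlay Systems).** *Let $\mathcal S$ be an overlay PTRS with sealed right-hand sides. Then*
$$\text{simAST}\implies\text{fAST}\qquad\text{and}\qquad\text{simSAST}\implies\text{fSAST}.$$
*If $\mathcal S$ is also left-linear, then it is fAST iff it is iAST, and $\mathrm{edh}_{\rm f}=\mathrm{edh}_{\rm i}$. If the signature has a symbol of arity at least 2, the statements on AST also hold for PAST.*

## 4 Limits of Further Improvements

### 4.1 No Other Right-Hand Side Can Be Allowed

Being sealed is much stronger than being linear. For instance, a rule with two different outcomes must have a ground right-hand side. The next theorem shows that this restriction is unavoidable.

**Theorem 10 (Every Unsealed Right-Hand Side Fails).** *Let $\mu$ be a multi-distribution that is not sealed w.r.t. $\Sigma_R$. After adding fresh random symbols, there exist a non-overlapping PTRS and a left-linear overlay PTRS, each with the following properties:*

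1. *$\Sigma_R$ is admissible, one rule has the right-hand side $\mu$, and all other right-hand sides are ground.*
2. *We have $\mathrm{edh}_{\rm sim}(t)=O(|t|)$. In particular, the PTRS is simSAST and iSAST.*
3. *The PTRS is not fAST, not even on basic terms.*

*If $\mu$ is not linear, there is an orthogonal PTRS with these properties.*

*Proof Sketch.* If $\mu$ is linear, we use it to build a box that holds a bit and tosses a coin. Innermost rewriting must fix the bit before the toss, whereas full rewriting may fix it afterwards. We place two boxes side by side and reward each bit for predicting the coin of the other box. Under innermost rewriting, at least one prediction is blind. The reward is the expected number of new copies of the experiment. We scale it so that the resulting branching process is subcritical for sim steps and supercritical for full steps. ∎

Delaying a choice until after a toss is also the idea behind the separation of leftmost-innermost from innermost rewriting in [9, Sect. 4.3]. Our case of non-linear $\mu$ generalizes the duplication example in [9, Sect. 4.1].

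To summarize, fix a signature with infinitely many random symbols of every arity. A *criterion* consists of a condition on the left-hand sides and a set $R$ of multi-distributions that contains all ground ones. It is *valid* for an implication if the implication holds for every PTRS that meets the condition, has all right-hand sides in $R$, and has $\Sigma_R$ as an admissible set.

**Corollary 11 (The Best Possible Criteria).** *For each condition below, a criterion is valid iff all members of $R$ have the property in the table. "None" means that no criterion is valid.*

| Left-hand sides | iAST ⟹ fAST | simAST ⟹ fAST |
|---|---|---|
| orthogonal | linear | linear |
| left-linear overlay | **sealed** | **sealed** |
| non-overlapping | none | **sealed** |
| overlay | none | **sealed** |
| left-linear, or unrestricted | none | none |

*Proof.* Note that simAST implies iAST. Sufficiency follows from Thm. 1 and Cor. 9, and necessity from Thm. 10.

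The non-overlapping system with the rules $\mathsf f(x,x)\to\mathsf f(\mathsf a,\mathsf a)$ and $\mathsf a\to\{\frac12:\mathsf b,\frac12:\mathsf c\}$ is iAST but not fAST [9, Sect. 4.1]. The left-linear system with the rules $\mathsf f(\mathsf a)\to\mathsf f(\mathsf a)$ and $\mathsf a\to\mathsf b$ is simAST but not fAST. Both have ground right-hand sides, which gives the entries "none". ∎

### 4.2 One Non-Left-Linear Rule Destroys Decidability

In this subsection, all probabilities are rational. For non-overlapping ground PTRSs, fAST is decidable by known results. It coincides with leftmost-innermost AST [9], and leftmost-innermost evaluation is a recursive Markov chain with one procedure for each subterm of a rule. A procedure returns its normal form if this is a subterm of a left-hand side, and a default value otherwise. It then suffices to check that the procedures of the left-hand sides terminate almost surely, which is decidable [5].

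This changes as soon as we admit sim steps or one equality test.

**Theorem 12 (Undecidability).** *The following properties of non-overlapping PTRSs are undecidable:*

*(a) fAST, if all rules except $\mathsf e(x,x)\to\mathsf 1$ are ground;*

*(b) simAST, if all rules are ground.*

*Proof Sketch.* We reduce from the emptiness problem for probabilistic automata, as Etessami and Yannakakis did for recursive Markov decision processes [6]. The new difficulty is that a non-overlapping system offers no choice between rules. We select the input word by deciding whether to keep two redexes equal. ∎

## 5 Conclusion

Simultaneous rewriting does not replace left-linearity in general. It does so for overlay systems with sealed right-hand sides, and no further right-hand side can be admitted alongside the ground ones. The same class marks the limit for left-linear overlay systems under ordinary innermost rewriting.

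Stronger criteria must therefore restrict the left-hand sides further, exclude some ground right-hand sides, or examine how the rules interact. Local confluence, proposed in [9], is a condition of the last kind and lies outside our classification.

## A Proofs

### A.1 Proofs of Theorem 8 and Corollary 9

Let $\mathcal S$ be an overlay PTRS. The relation $\leadsto$ consists of all innermost steps and, if $\mathcal S$ is not left-linear, also of all sim steps whose redex has a random root. Every term has only finitely many such steps.

Fix a non-decreasing function $\varphi:\mathbb N\to[0,\infty)$. Define $V_0(t,n)=\varphi(n)$ and
$$V_{m+1}(t,n)=\max\Big(\{\varphi(n)\}\cup\Big\{\sum_jp_jV_m(t_j,n+1)\ \Big|\ t\leadsto\{p_j:t_j\}_j\Big\}\Big).$$
Thus $V_m(t,n)$ is the maximum of $\mathbb E[\varphi(n+T)]$ over all $\leadsto$-RSTs with root $t$ and depth at most $m$. It is non-decreasing in $m$ and in $n$. The limit $V=\sup_mV_m$ satisfies $\varphi(n)\le V(t,n)\le\sup\varphi$ and
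$$V(t,n)\ge\sum_jp_jV(t_j,n+1)\qquad\text{whenever }t\leadsto\{p_j:t_j\}_j.\tag{1}$$

Our aim is to extend (1) to all sealed steps. In the following, $\ell$ is a left-hand side, $C$ is a context, and substitutions are restricted to the variables of $\ell$.

**Lemma 13 (Rewriting All Copies).** *Let $u$ be an innermost redex with a root step $u\to\{p_j:u_j\}_j$. Mark one or more occurrences of $u$ in $C$ and in the terms $\sigma(x)$, but exactly one if $\mathcal S$ is left-linear. Let $C_j$ and $\sigma_j$ result from replacing the marked occurrences by $u_j$. Then*
$$V(C[\ell\sigma],n)\ge\sum_jp_jV(C_j[\ell\sigma_j],n+1).$$

*Proof.* The marks determine parallel occurrences of $u$ in $C[\ell\sigma]$, where a mark in $\sigma(x)$ contributes one occurrence for each occurrence of $x$ in $\ell$. If $\mathcal S$ is left-linear or $u$ has a random root, one $\leadsto$-step contracts all of them, and (1) applies.

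Otherwise all $u_j$ are equal, by admissibility. We then contract the occurrences one by one, and use (1) and monotonicity in $n$. ∎

Let $\Theta(\sigma)$ be the set of substitutions that map all variables of $\ell$ to normal forms and agree with $\sigma$ wherever $\sigma(x)$ is a normal form. This set is not empty.

**Lemma 14 (Normalizing Arguments).** *We have $V(C[\ell\sigma],n)\ge\inf_{\theta\in\Theta(\sigma)}V(C[\ell\theta],n)$.*

*Proof.* Call the infimum $c(\sigma,n)$. We show by induction on $m$ that, for all $\sigma$ and $n$,
$$V(C[\ell\sigma],n)\ge\min\{c(\sigma,n),\varphi(n+m)\}.$$
This is clear if $m=0$ or $\sigma\in\Theta(\sigma)$. Otherwise, mark one innermost redex in some $\sigma(x)$, and apply Lemma 13 and the induction hypothesis. The inequality follows because $\Theta(\sigma_j)\subseteq\Theta(\sigma)$ implies $c(\sigma_j,n+1)\ge c(\sigma,n)$.

Now let $m\to\infty$ and use $c(\sigma,n)\le\sup\varphi$. ∎

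**Lemma 15 (Sealed Steps).** *Inequality (1) holds for every sealed full step.*

*Proof.* Let the step apply $\ell\to\mu$ to $C[\ell\sigma]$. Let $X(\sigma)$ be the set of variables $x$ of $\mu$ for which $\sigma(x)$ is reducible.

Suppose that $X(\sigma)=\varnothing$. For every $\theta\in\Theta(\sigma)$, the same rule gives an innermost step from $C[\ell\theta]$, since $\mathcal S$ is an overlay system. That step has the same outcomes as the given one. So the claim follows from Lemma 14 and (1).

Otherwise $\mu$ is trivial, say with term $r$. Call a position $\pi$ of $r$ *settled* for $\sigma$ if $r|_\pi$ contains no variable from $X(\sigma)$. Write $r\sigma\rhd^kw$ if $w$ results from $r\sigma$ by $k$ innermost steps with trivial right-hand sides, each at or below a settled position. We prove
$$V(C[\ell\sigma],n)\ge V_m(C[w],n+1+k)\tag{2}$$
by induction on $m$, for all $C,n,k,w$ and $\sigma$ such that $\mu$ is sealed for $X(\sigma)$ and $r\sigma\rhd^kw$. Taking $k=0$ and $m\to\infty$ then proves the lemma.

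For $\theta\in\Theta(\sigma)$, the terms $r\theta$ and $r\sigma$ have the same subterms at the positions settled for $\sigma$. So the $k$ steps can be repeated on $r\theta$, giving a term $w_\theta$. Hence $C[\ell\theta]$ reaches $C[w_\theta]$ with certainty in $k+1$ innermost steps. By Lemma 14 and (1),
$$V(C[\ell\sigma],n)\ge\inf_{\theta\in\Theta(\sigma)}V(C[w_\theta],n+1+k)\ge\varphi(n+1+k).\tag{3}$$
This proves (2) for $m=0$. If $X(\sigma)=\varnothing$, then $w_\theta=w$, and it proves (2) for every $m$.

For the step from $m$ to $m+1$, let $X(\sigma)\neq\varnothing$. In view of (3), it remains to show
$$V(C[\ell\sigma],n)\ge\sum_jq_jV_m(v_j,n+2+k)\tag{4}$$
for every step $C[w]\leadsto\{q_j:v_j\}_j$.

Every unsettled non-variable position of $r$ lies strictly above a reducible term $\sigma(x)$. So does every position strictly above the hole of $C$. None of these positions holds an innermost redex. Each contracted occurrence therefore lies in $C$, in some $\sigma(x)$ with $x\in X(\sigma)$, or in $w|_\pi$ for a topmost settled position $\pi$.

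*Case 1: Some contracted occurrence lies in such a term $w|_\pi$.* The position $\pi$ is parallel to a variable from $X(\sigma)$, so $r|_\pi$ contains no random symbol. Hence $r|_\pi\sigma$ is built from normal forms by applying only non-random symbols. By admissibility, innermost steps preserve this property, so $w|_\pi$ has it as well.

Thus the contracted redex has a non-random root. The step is therefore an ordinary innermost step with a trivial right-hand side. All $v_j$ equal one term $C[w']$ with $r\sigma\rhd^{k+1}w'$, and (4) is the induction hypothesis for $w'$.

*Case 2: All contracted occurrences lie in $C$ or in the terms $\sigma(x)$ with $x\in X(\sigma)$.* Mark them, and define $C_j$ and $\sigma_j$ as in Lemma 13. Each $x\in X(\sigma)$ occurs exactly once in $r$. Hence $v_j=C_j[w_j]$, where $w_j$ results from $w$ by putting $\sigma_j(x)$ at the position of each such $x$.

We have $X(\sigma_j)\subseteq X(\sigma)$. So $\mu$ is sealed for $X(\sigma_j)$, and settled positions remain settled and keep their subterms. This gives $r\sigma_j\rhd^kw_j$. By Lemma 13 and the induction hypothesis,
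$$V(C[\ell\sigma],n)\ge\sum_jq_jV(C_j[\ell\sigma_j],n+1)\ge\sum_jq_jV_m(v_j,n+2+k).\qquad∎$$

*Proof of Thm. 8.* By Lemma 15 and induction on $m$, every full RST with root $s$ and only sealed steps satisfies
$$\mathbb E[\varphi(n+\min(T,m))]\le V(s,n).\tag{5}$$
Taking $s=t$, $n=0$, the identity for $\varphi$, and $m\to\infty$ gives (b).

For (a), suppose that a full RST with root $t$ has $\Pr[T=\infty]=\delta>0$. For $N\in\mathbb N$, let $\varphi$ be the indicator function of $\{N,N+1,\dots\}$. Then (5) gives $V(t,0)\ge\delta$, and $V(t,0)=V_N(t,0)$ because steps beyond depth $N$ do not matter.

So there is a $\leadsto$-RST with root $t$, depth at most $N$, and $\Pr[T\ge N]\ge\delta$. There are only finitely many such trees for each $N$, and truncating one for $N+1$ gives one for $N$. By König's Lemma, some $\leadsto$-RST with root $t$ has $\Pr[T=\infty]\ge\delta$.

All $\leadsto$-steps are sim steps, and they are ordinary innermost steps if $\mathcal S$ is left-linear. ∎

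*Proof of Cor. 9.* The statements on AST, SAST, and edh follow from Thm. 8, since every innermost step is a full step. For PAST, it suffices to show that PAST implies SAST, for innermost and for sim steps, if there is a symbol $\mathsf d$ of arity at least 2. This connection between PAST and SAST is due to [11].

Assume PAST and $\mathrm{edh}(t)=\infty$. By König's Lemma, $t$ starts an infinite path of steps. Turn this path into an RST by making all other outcomes leaves. This RST terminates almost surely, so it has infinitely many leaves.

Run it in the first argument of $\mathsf d(t,\dots,t)$. At each leaf, reached with probability $p$, continue in the second argument with an RST of expected length at least $1/p$. The resulting RST has infinite expected length, a contradiction. ∎

### A.2 Proof of Theorem 10

**A common frame.** Let $\mathsf{run}$, $\mathsf J$, $\mathsf{par}$, and $\bot$ be fresh symbols, and let $G$ be a ground term with root $\mathsf J$. A *payoff function* $\mathrm{pay}$ is positive on finitely many terms of the form $\mathsf J(\dots)$ whose arguments are ground normal forms, and it is zero elsewhere. Choose an integer $K$ larger than all payoffs, and let $\mathsf{par}$ have arity $K$. The *frame rules* are $\mathsf{run}\to G$ and, for every $u$ with $\mathrm{pay}(u)>0$,
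$$u\to\Big\{\tfrac{\mathrm{pay}(u)}K:\mathsf{par}(\mathsf{run},\dots,\mathsf{run}),\ \ 1-\tfrac{\mathrm{pay}(u)}K:\bot\Big\}.$$

A *play* from a term $u$ with root $\mathsf J$ is a finite RST for $u$ without steps at the root position. Its *value* is the expected payoff of its leaves. Let $H(u)$ be the supremum of the values of all sim plays from $u$. Then $\mathrm{pay}(u)\le H(u)\le K$, and every sim step $u\to\{p_j:u_j\}_j$ below the root satisfies
$$H(u)\ge\sum_jp_jH(u_j).\tag{6}$$

**Lemma 16 (Supercritical Plays).** *If a full (sim) play from $G$ has value greater than 1, then some full (sim) RST with root $\mathsf{run}$ does not terminate almost surely.*

*Proof.* Rewrite $\mathsf{run}$ to $G$, follow the play, and apply a $\mathsf J$-rule where possible. The expected number of new copies of $\mathsf{run}$ is the value of the play. Treating each new copy in the same way, one at a time, gives a Galton–Watson process with mean greater than 1. It survives with positive probability. ∎

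Let $x_1,\dots,x_d$ be the variables of $\mu$, where $x_1$ will be chosen below. Every system we construct contains the frame rules and the rule
$$\mathsf F(z,x_1,\dots,x_d)\to\mu,$$
with a new variable $z$. All newly named symbols are fresh and random. These include the constants $\mathsf 0,\mathsf 1,\mathsf o_2,\dots,\mathsf o_d$.

For a term $y$, let $\tau_y$ map $x_1$ to $y$ and every other $x_i$ to $\mathsf o_i$. For $i\in\{\mathsf 0,\mathsf 1\}$, let $\mathsf F_i[y]=\mathsf F(i,y,\mathsf o_2,\dots,\mathsf o_d)$.

Since $\mu$ is not sealed, one of the following three cases applies. In each of them, we obtain $H(G)<1$ and a full play of value greater than 1.

**Case A: $\mu$ is not linear.** Choose $(p:r)\in\mu$ and $x_1$ such that $x_1$ occurs $k\ge2$ times in $r$. Add the rule $\mathsf a\to\{\frac12:\mathsf 0,\frac12:\mathsf 1\}$, and let $G=\mathsf J(\mathsf F_{\mathsf 0}[\mathsf a])$. Let $w$ result from $r\tau_{\mathsf 1}$ by replacing the first $\mathsf 1$ by $\mathsf 0$. The only positive payoff is $\mathrm{pay}(\mathsf J(w))=2^{k+1}/p$.

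Contracting $\mathsf F$ first and then all copies of $\mathsf a$ gives a full play of value at least 2. A sim play contracts $\mathsf a$ first, so its result never contains both $\mathsf 0$ and $\mathsf 1$. Hence $H(G)=0$. This system is orthogonal.

In the other two cases, we first define a number $p\in(0,1)$, three disjoint finite sets $Y_{\mathsf 0},Y_{\mathsf 1},N$ of ground normal forms, and a step called the *toss*.

**Case B: $\mu$ is linear, but neither trivial nor ground.** Choose a term $r$ of $\mu$ that contains a variable $x_1$, and let $p$ be the total probability of $r$ in $\mu$. For $\beta\in\{\mathsf 0,\mathsf 1\}$, let $Y_\beta=\{r\tau_\beta\}$. Let $N$ consist of all $r'\tau_{\mathsf 0}$ and $r'\tau_{\mathsf 1}$, where $r'\ne r$ is a term of $\mu$. These sets are disjoint because the substituted constants are fresh and distinct.

The toss is the $\mathsf F$-step. It says "yes" if it selects $r$, and "no" otherwise.

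**Case C: $\mu$ is trivial with a linear term $r$, which has a random symbol at a position $\pi$ parallel to a variable $x_1$.** The ground term $h=r|_\pi\tau_y$ does not depend on $y$. Add the rule $h\to\{\frac12:\mathsf{yes},\frac12:\mathsf{no}\}$, and let $p=\frac12$.

The redexes of $r\tau_\beta$ are exactly the occurrences of $h$. They are parallel to each other and to the position of $x_1$, and contracting them creates no new redex. Let $Y_\beta$ consist of the normal forms of $r\tau_\beta$ with $\mathsf{yes}$ at $\pi$. Let $N$ consist of the normal forms of $r\tau_{\mathsf 0}$ and $r\tau_{\mathsf 1}$ with $\mathsf{no}$ at $\pi$. The toss is the step at $\pi$.

**The game for Cases B and C.** We need a term $P$ that produces a bit. For the non-overlapping system, let $P=\mathsf e(\mathsf a,\mathsf a)$, with the rules
$$\mathsf a\to\{\tfrac13:\mathsf b_1,\tfrac13:\mathsf b_2,\tfrac13:\mathsf b_3\},\qquad\mathsf e(x,x)\to\mathsf 1,\qquad\mathsf e(\mathsf b_i,\mathsf b_j)\to\mathsf 0\quad(i\ne j).$$
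For the left-linear overlay system, let $P$ be a constant with the rules $P\to\mathsf 0$ and $P\to\mathsf 1$.

In both variants, the normal forms of $P$ are $\mathsf 0$ and $\mathsf 1$. Full rewriting can obtain $\mathsf 1$ with certainty, or $\mathsf 0$ with probability at least $\frac23$. An evaluation of $\mathsf F_i[P]$ to normal form ends in $Y_\beta$ if the toss says "yes" and $P$ yields $\beta$. It ends in $N$ if the toss says "no".

Let $G=\mathsf J(\mathsf F_{\mathsf 0}[P],\mathsf F_{\mathsf 1}[P])$, and define
$$\mathrm{pay}(\mathsf J(w,w'))=\frac49\cdot\begin{cases}1/p^2&\text{if }(w,w')\in Y_{\mathsf 1}\times Y_{\mathsf 1},\\ 1/(p(1-p))&\text{if }(w,w')\in(Y_{\mathsf 0}\times N)\cup(N\times Y_{\mathsf 0}),\\ 0&\text{otherwise.}\end{cases}$$
All proper non-variable subterms of left-hand sides are ground normal forms. The only root overlap is between the two rules for the constant $P$. So the two variants are non-overlapping and left-linear overlay, respectively.

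*Full plays.* Perform both tosses without evaluating the copies of $P$. If both say "yes", evaluate both copies to $\mathsf 1$. If exactly one says "yes", try to evaluate its copy to $\mathsf 0$. Then normalize both arguments. The value of this play is at least
$$\tfrac49\left(1+\tfrac23+\tfrac23\right)=\tfrac{28}{27}>1.$$

*Sim plays.* Paths without a toss have payoff 0. So we condition on a node at which the first toss of a path is performed.

Suppose that this step tosses only in the first argument; the other case is symmetric. The bit of that argument is already fixed, because the $\mathsf F$-step is innermost. This rules out either $Y_{\mathsf 1}\times Y_{\mathsf 1}$ or $Y_{\mathsf 0}\times N$. Whenever the second toss takes place, it says "yes" with conditional probability $p$. So $Y_{\mathsf 1}\times Y_{\mathsf 1}$ is reached with probability at most $p^2$, and each of the other two sets with probability at most $p(1-p)$. Each of the two remaining sets thus contributes at most $\frac49$ to the value.

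Now suppose that the step tosses in both arguments. This is impossible in Case B, where the two redexes differ in their first argument. In Case C the outcomes agree, so the expected payoff is at most $\frac49\cdot p/p^2=\frac89$.

Altogether, $H(G)\le\frac89$.

**The three properties.** In every case, all left-hand sides have random roots and all right-hand sides except $\mu$ are ground. This is Property 1. Since $\mathsf{run}$ is basic, Lemma 16 gives Property 3.

For Property 2, let $L$ be the largest size of a term in $\mu$. Give normal forms weight 0, and give a reducible term $u$ the weight

- $M$ if $u=\mathsf{run}$,
- $1+M\cdot H(u)$ if its root is $\mathsf J$,
- $1+L$ if its root is $\mathsf F$,
- 1 if its root is any other defined symbol, and 0 if it is a constructor.

Let $\Phi(t)$ be the total weight of all subterm occurrences of $t$. Then $\Phi(G)=M\cdot H(G)+c$, where $c$ does not depend on $M$. As $H(G)<1$, we can choose $M$ such that $M\ge1+\Phi(G)$.

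For each innermost redex $u$, the expected value of $\Phi$ on its reducts is at most $\Phi(u)-1$:

- For $\mathsf{run}$, this holds by the choice of $M$.
- For $\mathsf J$, it follows from $H(u)\ge\mathrm{pay}(u)$.
- For $\mathsf F$, each reduct has at most $L$ reducible subterm occurrences, each of weight at most 1.
- All other rules produce normal forms.

Above a contracted redex, only the weights of terms with root $\mathsf J$ can increase. A sim step restricts to a sim step below the root of each such term. So by (6), these weights do not increase in expectation. Thus every sim step decreases $\Phi$ by at least 1 in expectation, and $\mathrm{edh}_{\rm sim}(t)\le\Phi(t)=O(|t|)$. ∎

### A.3 Proof of Theorem 12

A probabilistic automaton has finitely many states, an initial state $q_0$, a set of accepting states, and rational stochastic matrices $A_1,\dots,A_k$, one for each letter. It is undecidable whether some word is accepted with probability greater than $\frac12$ [4,12].

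Given such an automaton, use its states as constants, and let $\star$ be a further constant. The index $i$ ranges over $0,\dots,k$, with addition modulo $k+1$. Take the following rules, omitting entries with probability 0:
$$\begin{gathered}\mathsf a\to\{\tfrac12:\mathsf b,\tfrac12:\mathsf c\},\qquad\mathsf e(x,x)\to\mathsf 1,\qquad\mathsf e(\mathsf b,\mathsf c)\to\mathsf 0,\qquad\mathsf e(\mathsf c,\mathsf b)\to\mathsf 0,\\ \mathsf g_i\to\{\tfrac12:\mathsf n_i(\mathsf e(\mathsf a,\mathsf a)),\ \tfrac12:\star\},\qquad\mathsf n_i(\mathsf 1)\to\mathsf g_{i+1},\qquad\mathsf n_0(\mathsf 0)\to q_0,\\ \mathsf n_i(\mathsf 0)\to\mathsf l_i(\mathsf g_{i+1}),\qquad\mathsf l_i(q)\to\{A_i(q,q'):q'\}_{q'},\qquad\mathsf l_i(\star)\to\star\qquad(i\ge1).\end{gathered}$$
Add the frame rules of App. A.2 with $G=\mathsf J(\mathsf g_0)$ and $K=2$. The payoff of $\mathsf J(q)$ is $\frac32$ for accepting states and $\frac12$ for the other states. The payoff of $\mathsf J(\star)$ is 1.

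Call this system $\mathcal S$. Let $\mathcal S'$ be the ground system obtained by replacing $\mathsf e(x,x)\to\mathsf 1$ with its instances for $x=\mathsf b$ and $x=\mathsf c$. Both systems are non-overlapping.

An evaluation of $\mathsf g_0$ first generates a term $\mathsf l_{i_n}(\cdots\mathsf l_{i_1}(v)\cdots)$ with $v\in\{q_0,\star\}$. No $\mathsf l$-rule applies before then, and afterwards there is at most one redex at a time. If $v=\star$, complete evaluation gives payoff 1. If $v=q_0$, it gives expected payoff $\frac12+\alpha$, where $\alpha$ is the acceptance probability of the word $i_1\cdots i_n$.

**Some word has $\alpha>\frac12$.** We can evaluate $\mathsf e(\mathsf a,\mathsf a)$ to $\mathsf 1$ with certainty. In $\mathcal S$ this takes one full step, and in $\mathcal S'$ we first contract both copies of $\mathsf a$ simultaneously. Contracting the copies separately gives $\mathsf 0$ with probability $\frac12$.

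We try to select the indices $i_n,\dots,i_1,0$ in this order. At the next wanted index we contract the copies separately, and at all other indices we force $\mathsf 1$. This generates the desired word with positive probability. Otherwise it almost surely ends with $v=\star$. So the expected payoff exceeds 1, and the same holds for a sufficiently deep finite truncation. By Lemma 16, $\mathcal S$ is not fAST and $\mathcal S'$ is not simAST.

**All words have $\alpha\le\frac12$.** Then $H(G)\le1$ in both systems. We show that both are simAST.

Give $\mathsf{run}$ weight 1. Give a term $u$ with root $\mathsf J$ weight 2 if its argument contains $\mathsf{run}$ or $\mathsf J$, and weight $H(u)\le2$ otherwise. All other terms have weight 0. Let $\Psi(t)$ be the total weight of all subterm occurrences of $t$. By $H(G)\le1$, $H\ge\mathrm{pay}$, and (6), no sim step increases $\Psi$ in expectation. So along the random path of any sim RST, $\Psi$ is a non-negative supermartingale and converges almost surely.

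A $\mathsf J$-step has two outcomes, each with probability at least $\frac14$. The outcome with $\mathsf{par}(\mathsf{run},\mathsf{run})$ has at least two more copies of $\mathsf{run}$ than the outcome with $\bot$, and all $\mathsf J$-terms above these copies have the maximal weight 2. So the two values of $\Psi$ differ by at least 2. Hence every $\mathsf J$-step changes $\Psi$ by at least 1 with conditional probability at least $\frac14$. By the conditional Borel–Cantelli lemma and the convergence of $\Psi$, there are almost surely only finitely many $\mathsf J$-steps.

Next, give the symbols $\mathsf a,\mathsf e,\mathsf l_i$ weight 1, the symbols $\mathsf g_i$ weight 7, $\mathsf{run}$ weight 8, the symbols $\mathsf n_i$ weight 9, and all other symbols weight 0. Every sim step other than a $\mathsf J$-step decreases the sum of these weights by at least 1 in expectation. So from any node, the probability of continuing forever without a $\mathsf J$-step is 0. An RST has only countably many nodes, so both systems are simAST.

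All right-hand sides of $\mathcal S$ are ground, so $\mathcal S$ is fAST by Cor. 9.

Thus $\mathcal S$ is fAST iff $\mathcal S'$ is simAST iff no word is accepted with probability greater than $\frac12$. ∎
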